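# Dominant Sets and the Limits of Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pavan and Pelillo build a hierarchy of clusters from the local maximizers of $x'(A-\alpha I)x$ on the simplex. For similarities in $[0,1]$, they show that no cluster of at most $m$ points, other than the whole data set, survives when $\alpha>m-1$. This bound ignores the data, and we ask how much can be gained by examining them. Under the Exponential Time Hypothesis, for each fixed $\varepsilon>0$, every valid bound computable in polynomial time returns at least $(1-\varepsilon)m$ on infinitely many unweighted graphs that have no such cluster at any level. Quasi-polynomial time gains a factor of two. At any given level $\alpha\ge m/2-1$, all clusters of size at most $m$ among $n$ points can be listed exactly in time $n^{O(\log n)}$, and the order of the exponent is optimal. For exact tests the factor two is sharp: deciding whether such a cluster exists is NP-hard already for $\alpha\ge m/2-m^{\varepsilon}$, and for $\alpha\ge m/2-m^{5/6}$ on unweighted graphs. The same construction shows that standard quadratic programming with one negative eigenvalue is strongly NP-hard.

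## 1. Introduction

Dominant sets extend maximal cliques to weighted graphs, and correspond to local maximizers of a quadratic form on the simplex [13]. In [12], Pavan and Pelillo obtained a hierarchy by adding a regularization term whose weight $\alpha$ sets the scale. Their algorithm rests on a size bound: with similarities in $[0,1]$, proper clusters of at most $m$ points disappear when $\alpha>m-1$.

An isolated clique shows that no smaller value works for all inputs. On a particular input, however, a far smaller value may suffice, and one would like to compute it. In this paper we show how the possible gain depends on the time available.

In polynomial time, assuming the Exponential Time Hypothesis (ETH), no constant-factor gain can be guaranteed, even on graphs that need no regularization at all (Theorem 1). In time $n^{O(\log n)}$, the small clusters at any given level $\alpha\ge m/2-1$ can be listed exactly (Theorem 2). Slightly below that level, deciding whether there is one is NP-hard (Theorem 3).

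The closest earlier work concerns communities defined by a margin between inside and outside degrees. Arora et al. [2] list them in time $n^{O(\log n)}$ when the margin is a constant fraction of their size, and Rubinstein [14] proves a nearly matching lower bound under ETH. Theorem 1 borrows his row-and-column encoding and his auxiliary vertices. What it adds is a soundness argument that covers arbitrary vertex weights, zero margin, and all levels at once. Theorem 2 also needs no margin. Sampling alone, as in [2, 3, 8], finds approximate solutions, and these do not determine a support whose weights may be exponentially small. For unregularized maximal cliques, the hardness of finding a small one is classical [6].

The construction behind Theorem 3 has only one nonconvex direction. Pardalos and Vavasis [11] showed that one such direction makes quadratic programming NP-hard. Chen and Xia [4] recently proved this on the simplex, using exponentially large coefficients, and asked whether the hardness is strong. Corollary 2 shows that it is.

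## 2. Clusters and their characterization

### 2.1. The notion of a cluster at level $\alpha$

Let $V=\{1,\dots,n\}$, and let $A$ be a symmetric matrix with zero diagonal and entries in $[0,1]$. The graph is *unweighted* if all entries are $0$ or $1$. We write $e$ for the all-ones vector, a prime for transposition, and $\Delta=\{x\ge0: e'x=1\}$. The program at *level* $\alpha\ge0$ maximizes
$$f_\alpha(x)=x'(A-\alpha I)x$$
over $\Delta$. A point $x\in\Delta$ is *stationary* if
$$(Ax)_i-\alpha x_i\le f_\alpha(x)\quad\text{for all } i,\qquad\text{with equality when }x_i>0. \tag{1}$$
Every local maximizer is stationary.

A *cluster at level $\alpha$* is the support of a strict local maximizer for which (1) is strict outside the support. These are the dominant sets of $A+\alpha(ee'-I)$ [12, 13]. When those inequalities are strict, it suffices to check strict local maximality on the face of $\Delta$ spanned by the support.

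Our hardness results do not depend on the treatment of degenerate points: in one case we exhibit a small cluster, and in the other we exclude all stationary points of small support.

### 2.2. Stationary points as fixed points

Put
$$D=ee'-I-A,\qquad \beta=\alpha+1,\qquad Q=\beta I+D.$$
The entries of $D$ lie in $[0,1]$. With $\mu=x'Qx>0$, condition (1) becomes
$$\beta x_i=\max\{0,\ \mu-(Dx)_i\}\quad\text{for all }i. \tag{2}$$
Vertices with equal rows in $D$ are called *twins*. By (2), a stationary point gives them equal weight.

We use ETH in the form that 3SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [7]. Throughout, $\varepsilon\in(0,1/2)$ is fixed.

## 3. A family of guarded graphs

Let $\Gamma$ be a graph whose vertices are divided into nonempty independent sets $\Sigma_1,\dots,\Sigma_m$, each of size at most $2^{cm}$ for a constant $c$. A *transversal* picks one vertex from each $\Sigma_i$. We turn $\Gamma$ into an unweighted graph $G$ whose small clusters reflect the transversal cliques of $\Gamma$.

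Fix a power of two $b\ge4/\varepsilon$ and a prime $q\ge\max\{4^b,2^{cb^2}\}$. Let $m$ be a sufficiently large power of two, and put $\kappa=m/b$.

**Lemma 1** *In time $2^{O(m)}$ one can find $g_1,\dots,g_m\in\mathbb F_q^\kappa$, forming $b$ consecutive bases, such that each nonzero vector is orthogonal to at most $2\kappa$ of them.*

*Proof.* Choose the vectors one at a time. Let $N(y)$ count those already chosen that are orthogonal to $y$, and let $\Phi=\sum_{y\ne0}q^{N(y)}$. A uniformly random next vector multiplies $\Phi$ by less than $2$ in expectation. At least half of all vectors lie outside the span of the current incomplete basis, so one of those multiplies $\Phi$ by at most $4$. At the end, $q^{N(y)}\le q^\kappa4^m\le q^{2\kappa}$. □

The *base vertices* of $G$ are the triples $(i,r,s)$ with $1\le i\le m$ and $r,s\in\mathbb F_q^\kappa$. Those with first entry $i$ form the part $V_i$.

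Each base vertex has a *label* in $\Sigma_i$. To define it, cut $r$ into $b$ blocks of length $\kappa/b$. If $g_i$ belongs to the $a$-th basis, apply a fixed surjection $\mathbb F_q^{\kappa/b}\to\Sigma_i$ to the $a$-th block. Join $(i,r,s)$ to $(j,\tilde r,\tilde s)$ when their labels are adjacent in $\Gamma$ and
$$r'g_j=\tilde s'g_i,\qquad s'g_j=\tilde r'g_i .$$

For each set of $2\kappa$ parts, add a clique of $R$ twins, called *guards*, whose only other neighbors are all the vertices of those parts. Then $n\le2^{c_1m}R$ for a constant $c_1>0$. Taking $R=2^{\lceil c_1m/\varepsilon\rceil}$ gives
$$R\ge n^{1-\varepsilon},\qquad \log n=\Theta(m),$$
and $G$ is built in time $2^{O(m)}$.

**Lemma 2**

1. *If $\Gamma$ has a transversal clique, then some set of $m$ vertices of $G$ is a cluster at every level $0\le\alpha<m-1-2\kappa$.*
2. *If each transversal spans at most $m^2/(4b^3)$ edges, then every stationary point, at every level, has support of size at least $R$.*
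3. *If $\Gamma$ has no transversal clique, then no stationary point at level $\alpha^*=m-1-2\kappa-1/m$ has support of size at most $m$.*

*Proof.* (1) For a $\kappa\times\kappa$ matrix $P$ over $\mathbb F_q$, let
$$S_P=\{(i,P'g_i,Pg_i):1\le i\le m\}.$$
The $a$-th block of $P'g_i$ depends only on the $a$-th block of columns of $P$, and can be prescribed freely as $g_i$ runs through the $a$-th basis. We can therefore choose $P$ so that the labels form the given clique. Then $S_P$ is a clique.

If $(i,r,s)\notin S_P$ is adjacent to the $j$-th member of $S_P$, then $g_j$ is orthogonal to both $r-P'g_i$ and $s-Pg_i$. One of these vectors is nonzero, so there are at most $2\kappa$ such $j$. A guard has exactly $2\kappa$ neighbors in $S_P$.

The uniform vector on $S_P$ is the unique maximizer on its face. Its value is $(m-1-\alpha)/m>2\kappa/m$, so (1) is strict outside $S_P$.

(2) Since guards come in classes of $R$ twins, it suffices to rule out a stationary $x$ supported on base vertices. Order the parts so that their masses satisfy $p_1\ge\dots\ge p_m$, and put $\tau=\sum_{i>\kappa}p_i$. Applying (2) to a guard of the first $2\kappa$ parts gives
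$$0<\mu\le\sum_{i>2\kappa}p_i\le(1-1/b)\tau. \tag{3}$$

Obtain $y\le x$ by scaling each of the first $\kappa$ parts down to mass $p_\kappa$. Its total mass is $Y=\kappa p_\kappa+\tau$, and each part has mass at most $Y/\kappa$.

Draw one vertex from each part independently, proportionally to $y$ (arbitrarily in parts of mass zero). The labels form a transversal, so taking expectations gives
$$y'Ay\le\frac{Y^2}{\kappa^2}\cdot\frac{2m^2}{4b^3}=\frac{Y^2}{2b}.$$
Also $y'y\le Y^2/\kappa\le Y^2/(2b)$. Hence $y'Dy\ge(1-1/b)Y^2$.

On the other hand, $(Dx)_i<\mu$ on the support of $x$, so $y'Dy\le y'Dx<\mu Y$. Thus $\mu>(1-1/b)Y\ge(1-1/b)\tau$, contradicting (3).

(3) Since $R>m$, such a point $x$ is supported on base vertices. These contain no $m$-clique, so $x'Ax\le1-1/(m-1)$ by the Motzkin–Straus theorem [10]. As $x'x\ge1/m$, we get
$$f_{\alpha^*}(x)\le \frac{2\kappa}m+\frac1m+\frac1{m^2}-\frac1{m-1}<\frac{2\kappa}m.$$
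A guard of the $2\kappa$ heaviest parts then violates (1). □

## 4. Polynomial-time bounds for the regularization parameter

To use Lemma 2 we need hard graphs $\Gamma$. The following lemma is a form of birthday repetition [1, 14]. We include a proof because we need the number of parts to be logarithmic in their size bound.

**Lemma 3** *For every $\delta>0$ there is a constant $c$ with the following property. A 3SAT formula with $\nu$ clauses can be converted, in time $2^{O(m)}$, into a graph $\Gamma$ as in Section 3, with $m=\nu^{1/2+o(1)}$ a power of two. If the formula is satisfiable, $\Gamma$ has a transversal clique. Otherwise every transversal spans at most $\delta m^2$ edges.*

*Proof.* For each fixed $\gamma>0$, Moshkovitz and Raz [9] reduce the formula in polynomial time to a system of $M=\nu^{1+o(1)}$ two-variable constraints (see also [14, Theorem 2.2]). The alphabets have constant size, and each variable occurs in at most $\Lambda=\mathrm{poly}(1/\gamma)$ constraints. If the formula is satisfiable, so is the system. Otherwise no assignment satisfies more than $\gamma M$ constraints.

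We may assume that no two constraints join the same pair of variables. Indeed, replace parallel constraints by their conjunction, and keep the dyadic range of multiplicities that carries the most original constraints. This multiplies $\gamma$ by only $O(\log(1/\gamma))$.

Choose a power of two $m$ with $K=2M/m^2\in[\gamma^{-1/2},4\gamma^{-1/2})$. Hash the at most $2M$ variables into $m$ groups, uniformly and 4-wise independently.

The number of constraints between two given groups has mean $K$ and variance at most $K+4\Lambda M/m^3\le2K$. It is therefore zero with probability at most $2/K$. So, with probability at least $1/2$, at most $2m^2/K$ pairs of groups have no constraint between them. By Chebyshev's inequality, the probability that some group has more than $2Km$ variables is at most $1/K$. For small $\gamma$, a search through a hash family of polynomial size finds a partition that is good in both respects.

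Let $\Sigma_i$ consist of all assignments to group $i$. Join assignments to different groups if they satisfy every constraint between those groups. A satisfying assignment gives a transversal clique. In the other case, a transversal spans at most $\gamma M+2m^2/K\le4\sqrt\gamma\,m^2$ edges. Take $\gamma$ small enough. □

**Theorem 1** *Assume ETH. No algorithm running in time $n^{O((\log n)^{1-\varepsilon})}$, given an unweighted graph and an integer $m\le n^\varepsilon$, distinguishes the following cases:*

- *(Y) some set of $m$ vertices is a cluster at every level $0\le\alpha\le(1-\varepsilon)m$;*
- *(N) at every level $\alpha\ge0$, every stationary point has support of size at least $n^{1-\varepsilon}$.*

*Proof.* Apply Lemma 3 with $\delta=1/(4b^3)$, and build $G$. Since $2\kappa\le\varepsilon m/2$, Lemma 2 gives (Y) for satisfiable formulas and (N) for the others. The algorithm would decide 3SAT in time $2^{O(m^{2-\varepsilon})}=2^{o(\nu)}$. □

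For $m<n$, call $\hat\alpha(A,m)$ a *valid bound* if no cluster of size at most $m$ exists at any level above it. The bound of [12] is $\hat\alpha=m-1$.

**Corollary 1** *Assume ETH. Every valid bound computable in polynomial time is at least $(1-\varepsilon)m$ on infinitely many unweighted inputs that have no cluster of size at most $m$ at any level.*

*Proof.* Validity forces $\hat\alpha\ge(1-\varepsilon)m$ in case (Y). If it were smaller on all but finitely many inputs of type (N), it would distinguish the two cases. □

At a single level, the same graphs give the full exponent $\log n$.

**Proposition 1** *There are arbitrarily large unweighted graphs with $n^{\Omega(\log n)}$ clusters of a common size $m$ at level $(1-\varepsilon)m$. Under ETH, the existence of a cluster of size at most $m$ at a given level $\alpha\ge(1-\varepsilon)m$ cannot be decided in time $n^{o(\log n)}$, even for unweighted graphs.*

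*Proof.* For the first claim, take $\Gamma=K_m$. The $q^{\kappa^2}=2^{\Omega(m^2)}$ sets $S_P$ are then distinct clusters.

For the second, split the $\nu$ clauses of a formula into $m=\Theta(\sqrt\nu)$ groups of size $O(m)$, with $m$ a power of two. Let $\Sigma_i$ be the set of satisfying assignments to the variables of group $i$, and reject if it is empty. Join consistent assignments from different groups. A transversal clique exists exactly when the formula is satisfiable. Now use parts 1 and 3 of Lemma 2 at level $\alpha^*\ge(1-\varepsilon)m$, noting that $n^{o(\log n)}=2^{o(\nu)}$. □

## 5. The listing algorithm

We now match Proposition 1, for arbitrary weights and at all levels down to $m/2-1$. The idea is to grow a set $C$ inside the unknown support, eliminating its variables exactly. If a few of the remaining weights dominate, a greedy choice is correct, much as in orthogonal matching pursuit [15]. If the greedy choice is wrong, the remaining weights are spread out, and a small sample identifies many of their vertices at once. Neither step depends on the absolute size of those weights.

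For $C\subseteq V$, put $k=2\beta-|C|$ and suppose $k>0$. If $y$ is supported on $C$, with positive and negative parts $y_+$ and $y_-$, then
$$y'Dy\ge-2\|y_+\|_1\|y_-\|_1\ge-\tfrac12\|y\|_1^2\ge-\tfrac12|C|\,y'y.$$
Hence the principal submatrix $Q_C$ has smallest eigenvalue at least $k/2$. This is where the factor two enters.

For $i,j\notin C$, let $D_{C,i}$ be column $i$ of $D$ restricted to $C$, and define
$$v_i=Q_C^{-1/2}D_{C,i},\qquad s_i=1-D_{C,i}'Q_C^{-1}e,\qquad E_{ij}=D_{ij}-v_i'v_j .$$
When $C$ is empty, $v_i=0$ and $s_i=1$. Since $\|v_i\|^2\le2|C|/k$, we have
$$\|v_i\|^2\le4\beta/k,\qquad |E_{ij}|\le1+2|C|/k\le4\beta/k. \tag{4}$$

Let $x$ be stationary with support $S\supseteq C$. Put $z=x/\mu$, and let $u$ be its restriction to $V\setminus C$. Solving $(Qz)_C=e$ for $z_C$ and substituting in (2) gives
$$\beta u_i=\max\{0,\ s_i-(Eu)_i\}\qquad(i\notin C). \tag{5}$$

An *$r$-sample* is an average $y$ of $r$ standard unit vectors indexed by $V\setminus C$, with repetitions allowed. For $\tau>0$, set
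$$T(C,y,\tau)=\Big\{i\notin C:\ s_i>\tau\Big((Ey)_i+\frac{\beta}{8k}\Big)\Big\}.$$

**Lemma 4** *Suppose $C\subsetneq S$, $|S|\le2\beta+d$ and $k\ge d\ge1$. Suppose also that some vertex maximizing $s_i$ lies outside $S$. Then, for every integer $r\ge2^{13}+128(k/\beta)^2\ln(8n)$, there are an $r$-sample $y$ and a number $\tau>0$ such that*
$$T(C,y,\tau)\subseteq S,\qquad |T(C,y,\tau)|\ge k/16.$$

*Proof.* Let $\tau=e'u>0$. By (4), $|(Eu)_i|\le4\beta\tau/k$ for all $i$. Equation (5), applied to the maximizing vertex outside $S$, gives $\max_i s_i\le4\beta\tau/k$. Applying (5) again gives $u_i\le8\tau/k$ for all $i$.

Call $i$ *heavy* if $u_i>\tau/(4k)$. Since $|S\setminus C|\le k+d\le2k$, the heavy vertices carry mass at least $\tau/2$. There are therefore at least $k/16$ of them.

Form $y$ from $r$ independent draws from the distribution $u/\tau$. By Hoeffding's inequality and a union bound, with probability at least $3/4$,
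$$\Big|\sum_{j\notin C}D_{ij}(y_j-u_j/\tau)\Big|\le\frac{\beta}{16k}\qquad\text{for all }i\notin C.$$
The vector $w=\sum_j(y_j-u_j/\tau)v_j$ satisfies $\mathbb E\|w\|^2\le4\beta/(kr)$. Hence $\max_i(v_i'w)^2$ has expectation at most $16\beta^2/(k^2r)$. By Markov's inequality, $\max_i|v_i'w|\le\beta/(16k)$ with probability at least $1-4096/r\ge1/2$.

Some $y$ has both properties, and for it
$$|\tau(Ey)_i-(Eu)_i|\le\frac{\beta\tau}{8k}\qquad\text{for all } i\notin C.$$
By (5), every member of $T(C,y,\tau)$ has $u_i>0$, and every heavy vertex is a member. □

The resulting algorithm appears in Fig. 1, where
$$r_j=\big\lceil2^{13}+512\,(15/16)^{2j}\ln(8n)\big\rceil.$$
The number $\tau$ need not be known. Each vertex enters or leaves $T(C,y,\tau)$ at no more than one value of $\tau$, so at most $2n+1$ sets arise, and they can be found by sorting.

```
Algorithm LIST( C, j )
begin
  while C ≠ V and 2β − |C| ≥ d do
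    output C
    for every r_j-sample y and every set T = T(C,y,τ)
        with |T| ≥ (2β − |C|)/16 do
      LIST( C ∪ T, j + 1 )
    add to C a vertex i ∉ C maximizing s_i
  output every superset of C with at most 2d further vertices
end
```

Figure 1. Generating candidate supports. The initial call is LIST($\emptyset$, 0).

**Theorem 2** *Let $\alpha\ge0$ and let $d\ge0$ be an integer. At level $\alpha$, at most $n^{O(d+\log n)}$ sets of size at most $2(\alpha+1)+d$ are supports of stationary points. For rational input, these sets and the clusters among them can be listed in time $n^{O(d+\log n)}$ times a polynomial in the input length. The implied constants are absolute.*

*Proof.* We may assume $d\ge1$. If a stationary point has $x_i=0$, then $1\ge(Dx)_i\ge\mu\ge\beta/n$. So either $V$ is the only candidate, or $\beta\le n$, which we assume.

Fix a stationary support $S$ of the stated size. We follow a branch of the algorithm on which $C\subseteq S$. If $C=S$, it is output. If the greedy vertex belongs to $S$, we stay in the loop. Otherwise Lemma 4 supplies a recursive call with $C\cup T\subseteq S$. Its condition on $r$ holds because $k\le2\beta(15/16)^j$ at depth $j$. If the loop ends with $C\ne S$, then $|S\setminus C|\le k+d<2d$, and again $S$ is output.

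A recursive call requires $k\ge1$, so the depth is $O(\log n)$. A call at depth $j$ makes at most $n\cdot n^{r_j}(2n+1)$ further calls. Summing the geometric series shows that $\sum_j r_j=O(\log n)$ over all depths. Thus there are $n^{O(\log n)}$ calls, each with $n^{O(d)}$ outputs.

It remains to test the candidates of admissible size. A set $S$ is a stationary support exactly when some $z$, positive on $S$ and zero elsewhere, satisfies $Qz\ge e$ with equality on $S$. It is a cluster exactly when, in addition, the other inequalities are strict and $Q_S$ is positive definite on zero-sum vectors. These tests, and the computation of $s$ and $E$, need only linear programming and rational linear algebra. □

In particular, at any given level $\alpha\ge m/2-1$ we can decide exactly whether clusters of size at most $m$ have been excluded.

## 6. An example: Hiding a formula beside two cliques

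Two disjoint cliques of size $\alpha+1$ can exchange mass without changing $f_\alpha$. We use this free direction to encode a truth assignment, and add a few vertices to check it.

**Theorem 3** *Given a graph and integers $\alpha$ and $m\le n^\varepsilon$ with $m/2-m^\varepsilon\le\alpha\le m/2$, it is NP-hard to distinguish the following cases:*

- *(Y) there is a cluster of size at most $m$ at level $\alpha$;*
- *(N) at every level $\tilde\alpha\ge\alpha$, every stationary point has support of size at least $n-m$.*

*The same holds for unweighted graphs, with $m^{5/6}$ in place of $m^\varepsilon$.*

The proof occupies Sections 6.1–6.3. Reading bits by iterating a tent map is a standard device. For the simulation of a circuit by quadratic terms of geometrically decreasing weight, compare [5].

### 6.1. From a formula to a quadratic form

Take a 3SAT formula in $r$ variables. Consider the circuit with inputs $p,q\ge0$ and gates
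$$y_0=p+q,\qquad y_1=2(p-q),\qquad y_{i+1}=8(|y_i|-y_0)\quad(1\le i<r).$$
For each clause add a gate $c_j=2y_0\pm y_{i_1}\pm y_{i_2}\pm y_{i_3}$, using the indices and signs of its literals. The *tests* are $|y_r|-y_0=0$ and $|c_j|-c_j=0$ for all $j$.

Normalize $p+q=1$. The first test has exactly one solution for each choice of signs, given by $y_r=\pm1$ and $y_i=\pm(1+y_{i+1}/8)$. Backward induction gives $6/7\le|y_i|\le8/7$, and so $p,q>0$. Reading the signs as truth values, a satisfied clause has $c_j\ge4/7$ and a violated clause has $c_j\le-4/7$. The normalized inputs that pass all tests thus correspond bijectively to satisfying assignments, and no gate vanishes at them.

Insert copy gates so that the circuit is layered. Each gate $a$ is then an integer linear form $L_a$ in the values and absolute values of the preceding layer (in $p,q$ for the first layer). Each test is such a form $T_j$ in the last layer.

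Give gate $a$ two nonnegative variables $u_a,v_a$. In all the forms, substitute $u_a-v_a$ for its value and $u_a+v_a$ for its absolute value. For $0<\theta<1$, put
$$\Psi_0=\sum_a\big[(u_a-v_a-\theta L_a)^2+2u_av_a\big]+\theta^2\sum_jT_j^2 .$$
The nonnegative zeros of $\Psi_0$ are exactly the computations that pass all tests, with layer $i$ scaled by $\theta^i$.

Let $g$ be the number of variables of $\Psi_0$, including $p$ and $q$, and let $\ell=3g+6$. Add variables $\zeta_1,\dots,\zeta_\ell$, write $\zeta_0=p$, and define
$$\Psi(\xi)=\xi'H\xi=\Psi_0+\sum_{j=1}^{\ell}(\zeta_j-\theta\zeta_{j-1})^2,$$
where $\xi$ lists all $N=g+\ell$ variables.

Because $(u-v)^2+2uv=u^2+v^2$, we can write
$$H=I_0+F,\qquad F=\theta H_1+\theta^2H_2.$$
Here $I_0$ is the identity with zeros at $p$ and $q$, and $H_1,H_2$ are symmetric integer matrices independent of $\theta$. Choose a polynomially bounded positive integer $B$ such that $|F_{ab}|\le B\theta$ for all $0<\theta<1$. Then fix
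$$k=\max\{B^2N^6,\lceil N^{1/\varepsilon}\rceil\},\qquad \theta=\frac1{4Bk^2}.$$

**Lemma 5** *If the formula is unsatisfiable, then $\Psi_0\ge\theta^{3g+5}$ on the simplex of its $g$ variables.*

*Proof.* The form $\theta^{-2}\Psi_0$ has an integer matrix $Z$ with entries at most $2\theta^{-2}$ in absolute value. Its minimum $\lambda$ on the simplex is positive.

A minimizer with minimal support $S$ solves $Z_Sz=\lambda e$, $e'z=1$. This system in $(z,\lambda)$ is nonsingular, since a kernel vector would let us shrink the support without changing the value. By Cramer's rule, $\lambda$ is a ratio of integers with denominator at most $(g+1)!\,(2\theta^{-2})^{g+1}\le\theta^{-3g-3}$. □

### 6.2. From the form to a graph

Put $h=k-1$, $\eta=1/(4k)$ and
$$\pi_{ab}=\eta-hF_{ab}\in[0,1/(2k)].$$
Let $t=2$ in the weighted case and $t=2\theta^{-2}$ in the unweighted case. For each variable $a$ of $\Psi$, create a class $U_a$ of $n_a$ vertices, where $n_p=n_q=kt$ and $n_a=t$ otherwise. Let $U$ be their union, and set
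$$\alpha=ht,\qquad m=|U|=2\alpha+Nt.$$
Note that $2kt\le m\le3kt$.

Give each vertex of $U_a$ total edge weight $\pi_{ab}n_b$ into $U_b$, with an additional $\alpha$ when $a=b\in\{p,q\}$. Within a class this total is at most $n_a-1$, so in the weighted case we can spread it evenly. In the unweighted case, $\alpha$ and all the numbers $\pi_{ab}t$ are even integers. We use regular circulant graphs inside classes. Between classes, we cut each class into blocks of size $t$ and join each pair of blocks by a $\pi_{ab}t$-regular bipartite graph.

Finally, add a clique $W$ of twins, bringing the number of vertices to $n=\lceil m^{1/\varepsilon}\rceil$. Each has total weight $\eta n_a$ into $U_a$, except that it has weight zero into the class of $\zeta_\ell$. In the unweighted case these totals are integers, and we use edges of weight one.

The construction takes polynomial time. In the weighted case, $m/2-\alpha=N\le m^\varepsilon$. In the unweighted case, $m\le96B^2k^5\le(4k/N)^6$, so $m/2-\alpha\le Nm/(4k)\le m^{5/6}$.

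We need two properties of this graph. First, suppose $x\in\Delta$ is supported on $U$ and constant on classes, with class masses $\xi$. Direct substitution gives, for $i\in U_a$ and $w\in W$,
$$(Ax)_i-\alpha x_i=\eta-h(H\xi)_a,\qquad f_\alpha(x)=\eta-h\Psi(\xi),\qquad (Ax)_w=\eta(1-\zeta_\ell). \tag{6}$$

Second, the submatrix $A_U$ preserves the class-constant vectors. It therefore preserves their orthogonal complement $\mathcal Y$, which consists of the vectors with zero class sums. We claim that
$$y'(A_U-\alpha I)y<0\qquad\text{for all nonzero }y\in\mathcal Y. \tag{7}$$
Let $A^0$ be the adjacency matrix of the two complete graphs on $U_p$ and $U_q$. Then $y'A^0y\le0$ on $\mathcal Y$. The absolute row sums of $A_U-A^0$ are at most $t+m/(2k)\le3t<\alpha$, which proves (7).

### 6.3. The two cases

Suppose the formula is satisfiable. A satisfying assignment gives a zero $\xi$ of $\Psi$ on the simplex. At this zero, $p$, $q$, all the $\zeta_j$, and exactly one variable of each pair $u_a,v_a$ are positive. Let $x$ be the corresponding class-constant vector.

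The form $\Psi$ has finitely many zeros on the simplex. By (6) and (7), $x$ is therefore a strict local maximizer on the face spanned by $U$, with value $\eta$. If $v_a=0$, then $(H\xi)_{v_a}=u_a>0$, and likewise with the roles exchanged. Also $(Ax)_w<\eta$ for $w\in W$. So (1) is strict outside the support, and (Y) holds.

Now suppose the formula is unsatisfiable, and let $x$ be stationary at a level $\tilde\alpha\ge\alpha$. Since $W$ consists of $n-m$ twins, it suffices to show that $x$ cannot be supported on $U$.

Assume that it is, and write $x=\bar x+y$ with $\bar x\in\Delta$ class-constant and $y\in\mathcal Y$. Averaging (1) with weights $\bar x$ gives
$$0\le y'(A-\tilde\alpha I)x=y'(A-\tilde\alpha I)y.$$
By (7), $y=0$.

Write $f_{\tilde\alpha}(x)=\eta-h\lambda$. By (6), $\lambda\ge\Psi(\xi)\ge0$. By (1) and (6), $(H\xi)_a\le\lambda$ whenever $\xi_a>0$.

Put $\rho_j=\zeta_j-\theta\zeta_{j-1}$ for $1\le j\le\ell$, and $\rho_{\ell+1}=0$. Then
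$$(H\xi)_{\zeta_j}=\rho_j-\theta\rho_{j+1}\le\lambda\qquad(1\le j\le\ell).$$
This holds also when $\zeta_j=0$, because the left side is then nonpositive. Backward induction gives $\rho_j\le2\lambda$, and forward induction gives $\zeta_j\le\theta^jp+4\lambda$.

Condition (1) at a vertex of $W$ now yields $h\lambda\le\eta\zeta_\ell\le\theta^\ell+\lambda$. Hence
$$\lambda\le\theta^\ell .$$
Let $s$ be the total mass of the variables of $\Psi_0$. Then $1\le s+p+4\ell\theta^\ell\le2s+1/2$, so $s\ge1/4$. Lemma 5 gives
$$\lambda\ge\Psi_0\ge\theta^{3g+5}/16>\theta^\ell,$$
a contradiction. Thus (N) holds, and Theorem 3 is proved. □

### 6.4. One negative eigenvalue

The form $\Psi$ also settles the question of Chen and Xia [4].

**Corollary 2** *Deciding whether a quadratic form attains a value at most a given threshold on the simplex is strongly NP-hard, even for matrices with at most one negative eigenvalue.*

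*Proof.* The matrix $\theta^{-2}(H+ee')$ has polynomially bounded integer entries. Its minimum on the simplex is at most $\theta^{-2}$ exactly when the formula is satisfiable.

On the hyperplane $p=q$ we have $\|\xi\|_1\le|e'\xi|+2\|I_0\xi\|_1$. The Cauchy–Schwarz inequality then gives $\|\xi\|_1^2\le4N\,\xi'(I_0+ee')\xi$. Since $|\xi'F\xi|\le B\theta\|\xi\|_1^2$ and $4NB\theta<1$, the matrix is positive definite on this hyperplane. □

## 7. Conclusions

We have examined how far the size bound of Pavan and Pelillo can be lowered by using the data. Under ETH, the value $m-1$ is asymptotically the best that polynomial time can guarantee, even on graphs with no small cluster at any level. Quasi-polynomial time gives an exact test at each level down to $m/2-1$. Extending that test to $m/2-m^\varepsilon$ would give quasi-polynomial algorithms for all of NP.

Theorem 2 treats one level at a time, as the unit-step schedule of [12] does, and Theorem 3 concerns exact decisions. How well the highest level carrying a small cluster can be approximated in quasi-polynomial time remains open.

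## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. IEEE Conf. Computational Complexity*, pages 44–55, 2014.

[2] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. Finding overlapping communities in social networks: Toward a rigorous approach. In *Proc. ACM Conf. Electronic Commerce*, pages 37–54, 2012.

[3] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *Proc. ACM Symp. Theory of Computing*, pages 361–369, 2015.

[4] Y. Chen and Y. Xia. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.

[5] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738, 2023.

[6] M. M. Halldórsson. Approximating the minimum maximal independence number. *Inform. Process. Lett.*, 46:169–172, 1993.

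[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

[8] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *Proc. ACM Conf. Electronic Commerce*, pages 36–41, 2003.

[9] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57(5), 2010.

[10] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17:533–540, 1965.

[11] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1:15–22, 1991.

[12] M. Pavan and M. Pelillo. Dominant sets and hierarchical clustering. In *Proc. IEEE Int. Conf. Computer Vision*, 2003.

[13] M. Pavan and M. Pelillo. A new graph-theoretic approach to clustering and segmentation. In *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, volume 1, pages 145–152, 2003.

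[14] A. Rubinstein. Detecting communities is hard, and counting them is even harder. arXiv:1611.08326, 2016.

[15] J. A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50(10):2231–2242, 2004.
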